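# Non-Borel value functions and the limits of discrete approximation in the optimal control of differential-algebraic systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error estimates of Bonnans, Chartier and Zidani for the Hamilton-Jacobi-Bellman equation of an index 2 system require a uniform bound on the inverse Jacobian of the hidden constraint. We study what remains without it. We construct one infinite horizon problem, with a scalar algebraic variable $z$ and data polynomial in the state, the control, $\cos z$ and $\sin z$, whose value function has every lower semianalytic map $[0,1]^d\to[0,1]$ as a section. The index is 2 along all the solutions involved. This value function is not Borel, so no scheme with Borel output converges to it pointwise. If solutions may cross singular points, every Suslin subset of $[0,1]^d$ is a section of the set of consistent initial values of one polynomial system. There is then also a one-parameter family of finite horizon polynomial problems such that no Borel method converges in measure for all parameters. For nonsingular solutions on a finite horizon, and bounded smooth data, a safeguarded Jacobian-free scheme does converge.

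**Keywords:** optimal control, differential-algebraic system, value function, approximation schemes, consistent initial values, Suslin sets.

## 1. Introduction

The question addressed here is which optimal control problems for a differential-algebraic system $\dot y=f(y,z,u)$, $g(y)=\text{const}$, can be solved by discretization. Bonnans, Chartier and Zidani (2003) showed that dynamic programming can be carried out without any derivative of the data, with error estimates of the type of Capuzzo Dolcetta and Ishii (1984). Their scheme never evaluates the matrix $g'f_z$, but their analysis needs a uniform bound on its inverse. This bound already fails in their numerical example. One would therefore like a method that converges without it.

There are reasons to expect such a method. The usual theories of differential-algebraic equations rest on local rank conditions only, see Rabier and Rheinboldt (1994) and the survey by Estévez Schwarz, Lamour and März (2024). Moreover, for compact convex velocity sets, closed state constraints can be treated without any qualification condition, see Cardaliaguet, Quincampoix and Saint-Pierre (2000) and Altarovici, Bokanowski and Zidani (2013).

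We prove that no such method exists, even for data given by explicit formulas. All that we ask of a method is that its output be a Borel function of the initial state and of the coefficients. Call a solution regular if $(g'f_z)^{-1}$ is locally bounded along it. There are three results.

* On an infinite horizon, regularity of the solutions does not even make the value function Borel. The $[0,1]$-valued sections of one fixed value function include all lower semianalytic functions (Theorem 4.1), and no larger class is possible.
* If singular solutions are admitted, the obstruction appears on a finite horizon and on an open set of initial states. It also appears in local existence: the sections, over a cube, of sets of consistent initial values of polynomial systems are exactly the Suslin sets (Theorem 5.1).
* For regular solutions on a finite horizon, under boundedness and Lipschitz assumptions, the scheme of Bonnans, Chartier and Zidani converges once a safeguard is added (Theorem 6.1).

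The negative results concern specially constructed systems, and we claim nothing about generic data.

Non-Borel value functions go back to Blackwell (1965), and lower semianalytic functions are the natural class in discrete time, see Bertsekas and Shreve (1978). The closest result in continuous time is that of Andretta and Marcone (2001): in dimension at least two, the Cauchy problems with continuous right-hand side that have a global solution form a non-Borel set. As in these works, our non-Borel sets arise by projection. There, however, the complexity is supplied by arbitrary Borel or continuous data, whereas our data are fixed polynomials.

For polynomial equations, several existence questions are undecidable, see Denef and Lipshitz (1989), Graça, Zhong and Buescu (2009), and the account in Blanc and Bournez (2024). Undecidability can exclude computable error bounds, but it does not exclude convergence. The idea of storing infinitely many data in a real parameter, and reading them through oscillations, comes from the universal equations of Boshernitzan (1986) and Bournez and Pouly (2020), which follow Rubel (1981). Those equations approximate continuous functions. Here the representation is exact, and the reading is done by harmonic oscillators with fixed frequencies.

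Section 2 fixes the definitions. Section 3 treats an auxiliary problem, in which a trajectory has to avoid an algebraic hypersurface. The two negative results are derived from it in Sections 4 and 5, and Section 6 contains the convergence theorem.

## 2. Setting of the problem. Preliminary results

Let $U\subset\mathbb R^m$ be compact, and let $f$, $g$, $\ell$ be continuous. The state equation is

$$\dot y(t)=f(y(t),z(t),u(t)),\qquad g(y(t))=g(x),\qquad y(0)=x, \tag{1}$$

with $y(t)\in\mathbb R^n$, $z(t)\in\mathbb R^q$, $u(t)\in U$ and $g:\mathbb R^n\to\mathbb R^q$.

A *solution* is a triple $(y,z,u)$, with $y$ locally absolutely continuous and $z,u$ measurable, that satisfies (1), the differential equation holding almost everywhere. It is *classical* if $y$ is $C^1$ and $z,u$ are continuous. For differentiable data, it is *regular* if $[g'(y)f_z(y,z,u)]^{-1}$ exists almost everywhere and is essentially bounded on bounded intervals. A point $x$ is *consistent* if (1) has a solution on some $[0,T]$ with $T>0$.

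Given $\lambda>0$ and $0<T\le\infty$, set

$$V_T(x)=\inf\int_0^T\ell(y(t),z(t),u(t))\,e^{-\lambda t}\,dt,\qquad V=V_\infty. \tag{2}$$

The infimum is over the solutions on the whole time interval for which the integrand is integrable, and $\inf\emptyset=+\infty$.

A subset of a Polish space $\mathcal X$ is a *Suslin set* (or analytic set) if it is the projection of a closed subset of $\mathcal X\times\mathcal N$, where $\mathcal N$ is the space of irrational numbers. We use the following facts, see Kechris (1995), Section 14. Borel sets are Suslin. The class of Suslin sets is stable under countable unions and intersections, and under images and preimages by Borel maps. The interval $[0,1]$ has a Suslin subset that is not Borel.

A function $\phi$ is *lower semianalytic* if $\{\phi<a\}$ is Suslin for every real $a$.

LEMMA 2.1 *The functions $V_T$ are lower semianalytic, and the set of consistent points is Suslin.*

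*Proof.* Give $y$ the topology of locally uniform convergence, and $z,u$ that of local convergence in measure. The triples with continuous $y$ and measurable $z,u$ then form a Polish space. Composition with $f$ or $\ell$ is continuous for local convergence in measure. By Fatou's lemma, the integrals of the positive and negative parts of a function are lower semicontinuous for this convergence, hence Borel.

Writing (1) in integral form at a countable dense set of times, we see that the solutions form a Borel set. So do the solutions of cost less than $a$. It remains to take images under $(y,z,u)\mapsto y(0)$ and, for consistency, a union over rational $T$. ■

## 3. Study of an auxiliary problem

### 3.1. Avoiding a hypersurface

Fix $d\ge1$, and let $U$ be the closed unit ball of $\mathbb R^3$. Let $P_0=1$, and let $P_1=2$, $P_2=3,\dots$ be the successive primes. Consider the system

$$\dot\sigma=0,\qquad \dot\eta=-\eta,\qquad \dot\mu=\eta u,\qquad \ddot a_i=-P_ia_i\quad(0\le i\le d+4), \tag{3}$$

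where $\sigma\in\mathbb R^d$, $\eta\in\mathbb R$ and $\mu\in\mathbb R^3$. We write it as a first order system $\dot p=\Phi(p,u)$.

For $\sigma\in[0,1]^d$ and $\theta\in\mathbb T=\mathbb R/\mathbb Z$, let $p^0(\sigma,\theta)$ be the initial state for which $\mu(0)=0$ and

$$\eta(t)=e^{-t},\qquad a_1(t)=\cos(\sqrt2\,t-2\pi\theta),\qquad a_i(t)=\cos(\sqrt{P_i}\,t)\quad(i\ne1).$$

The trajectories issued from these states, and their velocities, are uniformly bounded.

Put $\mathbf a=(a_2,\dots,a_{d+3})\in\mathbb R^{d+2}$ and $Q=Q_1Q_2Q_3$, where

$$\begin{aligned}
Q_1&=|\mu|^2+3\eta-1,\\
Q_2&=1+a_0+\big(\mu_2-(1-\eta)a_2\big)^2,\\
Q_3&=100\,(2-a_0-a_1)+\eta\,\big(|(\sigma,\mu_1,\mu_2)-\mathbf a|^2-a_{d+4}^2\big).
\end{aligned} \tag{4}$$

A control is *safe* for $(\sigma,\theta)$ if $Q(p(t))\ne0$ for all $t\ge0$. At $t=0$ we have $Q_1=Q_2=2$ and $Q_3\ge1$. Hence a control is safe exactly when the three factors stay positive.

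The first factor will make the control constant, and the second will remove a countable dense set of values of one component. The third will impose an arbitrary closed condition, selected by $\theta$. Let

$$D=\{\cos((2j+1)\pi\sqrt3);\ j=0,1,\dots\}.$$

This set is countable and dense in $[-1,1]$.

LEMMA 3.1 *The factors $Q_1$ and $Q_2$ stay positive if and only if $u$ is almost everywhere equal to a constant unit vector $v$ with $v_2\notin D$.*

*Proof.* Suppose that $Q_1$ stays positive. Then $v:=\lim\mu(t)=\int_0^\infty e^{-t}u\,dt$ has norm at least $1$, hence equal to $1$. So $\int_0^\infty e^{-t}(1-v\cdot u)\,dt=0$, which forces $u=v$ almost everywhere.

If $u\equiv v$ with $|v|=1$, then $\mu=(1-\eta)v$ and $Q_1=\eta+\eta^2>0$. In addition,

$$Q_2=1+\cos t+(1-\eta)^2\big(v_2-\cos(\sqrt3\,t)\big)^2,$$

which vanishes at some time if and only if $v_2\in D$. ■

### 3.2. Choice of the phase

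Let $\|\cdot\|$ denote the distance to the nearest integer. For integers $k\ge0$ define

$$\varepsilon_k=\tfrac1{10}e^{-\pi k},\qquad W_k=\{\theta\in\mathbb T;\ \|k\sqrt2-\theta\|\le\varepsilon_k\}.$$

The arcs $W_k$ have total length less than $1$.

Let $\alpha=(\sqrt{P_2},\dots,\sqrt{P_{d+4}})$. The number $1$ and the square roots of the primes are linearly independent over $\mathbb Q$. By Weyl's theorem, the sequence $(k\sqrt2,k\alpha)$ is therefore equidistributed in $\mathbb T^{d+4}$, see Kuipers and Niederreiter (1974). In particular, its visits to an open set have lower density at least the measure of that set.

LEMMA 3.2 *For $j\ge1$, let $B_j\subset\mathbb T^{d+3}$ be nonempty and open, $\delta_j\in\,]0,1]$ and $N_j\in\mathbb N$. There exist $\theta\in\mathbb T$ and integers $k_1<k_2<\cdots$ such that*

$$k_j\ge N_j,\qquad k_j\alpha\in B_j,\qquad \|k_j\sqrt2-\theta\|\le\delta_j\varepsilon_{k_j},$$

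*and $\theta\notin W_k$ whenever $k$ is not one of the $k_j$.*

*Proof.* If $i\ge1$ and $l$ is the integer nearest to $i\sqrt2$, then $|2i^2-l^2|\ge1$, whence $\|i\sqrt2\|\ge1/(4i)$. The integers $i\ge0$ with $\|i\sqrt2\|\le2\varepsilon_k$ are thus at mutual distance at least $1/(16\varepsilon_k)$. Since $0$ is one of them, we have for every $N>0$

$$\#\{k'\in\,]k,k+N];\ W_{k'}\cap W_k\ne\emptyset\}\le16\,\varepsilon_kN. \tag{5}$$

We construct closed sets $\mathbb T=I_0\supset I_1\supset\cdots$, where $I_j$, for $j\geq1$, is the arc of centre $k_j\sqrt2$ and radius $\delta_j\varepsilon_{k_j}$. At stage $j$, call $k$ *free* if $k\notin\{k_1,\dots,k_j\}$. We require that

(a) $I_j$ meets no $W_k$ with $k$ free and $k<k_j$;

(b) the part of $I_j$ lying outside all the $W_k$ with $k$ free has measure $\beta_j>0$.

For $j=0$, (a) is void and (b) holds. Assume that stage $j$ is done, and let $\beta$ be the product of $\beta_j/2$ and the measure of $B_{j+1}$. Choose $N$, larger than $k_1,\dots,k_j$, such that $16\sum_{k>N}\varepsilon_k<\beta$. The open set

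$$O=\operatorname{int}I_j\setminus\bigcup\{W_k;\ k\le N,\ k\text{ free}\}$$

has measure at least $\beta_j$. For small $\rho>0$, the set $O_\rho$ of points at distance more than $\rho$ from $\mathbb T\setminus O$ has measure at least $\beta_j/2$.

The integers $k'$ with $(k'\sqrt2,k'\alpha)\in O_\rho\times B_{j+1}$ have lower density at least $\beta$. By (5), those for which $W_{k'}$ meets some $W_k$ with $N<k<k'$ have upper density less than $\beta$. So there are arbitrarily large $k'$ in the first set and not in the second. Take one as $k_{j+1}$, with $k'>\max(N,N_{j+1})$ and $\varepsilon_{k'}<\rho$. Then $I_{j+1}\subset W_{k'}\subset O\subset I_j$, and (a) holds at stage $j+1$.

By (5) again, an arc $W_k$ with $k>k'$ can meet $W_{k'}$ only if $k\ge k'+1/(16\varepsilon_{k'})$. These arcs have total length at most $3\varepsilon_{k'}\exp(-\pi/(16\varepsilon_{k'}))$. If $k'$ is taken large enough, this is less than the length $2\delta_{j+1}\varepsilon_{k'}$ of $I_{j+1}$. This gives (b).

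The point $\theta$ common to all the $I_j$ has the required properties, the last one because of (a). ■

LEMMA 3.3 *Let $K$ be a closed proper subset of $[-1,1]^{d+2}$. There exists $\theta$ with the following property. For every $\sigma\in[0,1]^d$ and every constant control $v$ with $|v|=1$, the factor $Q_3$ stays positive if and only if $X:=(\sigma,v_1,v_2)\in K$.*

*Proof.* Cover $[-1,1]^{d+2}\setminus K$ by a sequence of open balls, with centres $X_j\in[-1,1]^{d+2}$ and radii $r_j\le1/5$, such that $\operatorname{dist}(X_j,K)\ge8r_j$. Let $B_j$ be the nonempty open set of $\psi\in\mathbb T^{d+3}$ such that

$$|(\cos2\pi\psi_i)_{i\le d+2}-X_j|<r_j/2,\qquad 3r_j<\cos2\pi\psi_{d+3}<4r_j.$$

Choose $N_j$ so large that, whenever $k\ge N_j$ and $|t-2\pi k|\le2\pi\varepsilon_k$, we have $e^{-t}\le r_j/2$ and the vector $(\mathbf a,a_{d+4})(t)$ is within $r_j/2$ of its value at time $2\pi k$. Apply Lemma 3.2 with $\delta_j=r_j/5$. Note that $X(t):=(\sigma,\mu_1(t),\mu_2(t))$ satisfies $|X(t)-X|\le e^{-t}$.

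Let $X\in K$, and suppose that $Q_3\le0$ at some time $t=2\pi(k+s)$, with $k\ge0$ an integer and $|s|\le1/2$. Then $100(2-a_0-a_1)\le e^{-t}$. Since $1-\cos2\pi s\ge8\|s\|^2$ for all $s$, we get

$$s^2+\|\sqrt2(k+s)-\theta\|^2\le e^{-t}/800.$$

In particular $|s|\le1/28$, so that $e^{-t/2}\le1.2\,e^{-\pi k}$. It follows that $|s|\le\varepsilon_k$ and, by the Cauchy-Schwarz inequality, that

$$\|k\sqrt2-\theta\|\le\sqrt{3/800}\;e^{-t/2}\le\varepsilon_k.$$

Thus $\theta\in W_k$, and $k=k_j$ for some $j$. But then

$$|X(t)-\mathbf a(t)|\ge8r_j-\tfrac32r_j>\tfrac92r_j\ge|a_{d+4}(t)|.$$

This gives $Q_3>0$ at time $t$, a contradiction.

Now let $X\notin K$, and take $j$ with $|X-X_j|<r_j$. At time $t=2\pi k_j$ we have $a_0=1$, $|X(t)-\mathbf a|\le2r_j$, $a_{d+4}>3r_j$, and

$$100(1-a_1)\le200\pi^2\delta_j^2\varepsilon_{k_j}^2\le\eta\,r_j^2.$$

Hence $Q_3\le(1+4-9)\,\eta\,r_j^2<0$. ■

THEOREM 3.1 *Let $\phi:[0,1]^d\to[0,1]\cup\{+\infty\}$ be lower semianalytic. There exists $\theta\in\mathbb T$ such that, for all $\sigma\in[0,1]^d$,*

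$$\phi(\sigma)=\min\{2v_1;\ \text{the constant control }v\text{ is safe for }(\sigma,\theta)\},$$

*where $\min\emptyset=+\infty$. Every safe control is almost everywhere constant.*

*Proof.* The set

$$E=\{(\sigma,v_1)\in[0,1]^d\times[0,\tfrac12];\ \phi(\sigma)\le2v_1\}$$

is the intersection over rational $r$ of the sets $\{\phi(\sigma)<r\}\cup\{2v_1\ge r\}$. It is therefore Suslin.

Take $d_1<d_2$ in $D\cap[-\frac12,\frac12]$. The space $J=[d_1,d_2]\setminus D$ is an open interval with a countable dense set removed, so it is homeomorphic to $\mathcal N$. Hence $E$ is the projection of a relatively closed subset $K_0$ of $[0,1]^d\times[0,\frac12]\times J$. Let $K$ be the closure of $K_0$ in $\mathbb R^{d+2}$. The points of $K$ whose last coordinate is not in $D$ are exactly those of $K_0$.

Take $\theta$ from Lemma 3.3. By Lemmas 3.1 and 3.3, the safe controls are the constant unit vectors $v$ with $(\sigma,v_1,v_2)\in K_0$. Since $v_1^2+v_2^2\le1$ on $K_0$, each point of $K_0$ comes from such a vector. The possible values of $2v_1$ are thus exactly those with $\phi(\sigma)\le2v_1\le1$. ■

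REMARK 3.1 *In the variable $\hat\mu=\mu/\eta$, which satisfies $\dot{\hat\mu}=\hat\mu+u$, system (3) is linear and $Q$ is still a polynomial. So, for a linear system with controls in a ball, the set of states from which an algebraic hypersurface can be avoided forever need not be Borel.*

## 4. Analysis of the infinite horizon problem

We now build an index 2 system whose solutions exist for all time exactly when the control is safe. Let $R=\kappa Q^2$. Here $\kappa>0$ is fixed so small that $|\frac{d}{dt}R(p(t))|\le1$ along all trajectories of (3) issued from the states $p^0(\sigma,\theta)$. The state is $y=(p,\xi,w)\in\mathbb R^{3d+17}$, with $\xi\in\mathbb R^2$ and $w\in\mathbb R$. The algebraic variable is scalar, and

$$\begin{cases}
\dot p=\Phi(p,u),\\
\dot\xi=(\cos z,\sin z),\\
\dot w=R(p)\,(\xi_1\cos z+\xi_2\sin z)+|\xi|^2,
\end{cases}\qquad g(y)=w,\qquad \ell=2\lambda u_1. \tag{6}$$

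Put $x(\sigma,\theta)=(p^0(\sigma,\theta),(\kappa,0),0)$. Its first $d$ coordinates are those of $\sigma$, and the others depend only on $\theta$.

THEOREM 4.1 *Problem (6) has the following properties.*

(i) *All solutions issued from the points $x(\sigma,\theta)$ have their state in a fixed compact set, and those defined on $[0,\infty[$ are regular.*

(ii) *For every lower semianalytic $\phi:[0,1]^d\to[0,1]\cup\{+\infty\}$ there exists $\theta$ such that*

$$V(x(\sigma,\theta))=\phi(\sigma)\qquad\text{for all }\sigma\in[0,1]^d.$$

*Wherever it is finite, this value is attained by a real analytic solution with constant control.*

*Proof.* Fix a control and write $R(t)=R(p(t))$, so that $R\ge0$ and $R(0)\ge16\kappa$. The algebraic constraint is equivalent to

$$R\,\xi\cdot\dot\xi+|\xi|^2=0\quad\text{a.e.} \tag{7}$$

Since $|\dot\xi|=1$, this gives $|\xi|\le R$ almost everywhere, hence everywhere. It also gives $\xi\cdot\dot\xi\le0$ almost everywhere, because $\xi=0$ where $R=0$. Thus $r=|\xi|$ is nonincreasing, which proves the first claim of (i).

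If $R(t_0)=0$, then $\xi=0$ from time $t_0$ on, which is incompatible with $|\dot\xi|=1$. A solution on $[0,\infty[$ therefore has a safe control.

Let now the control be safe, so that $R>0$. By (7), any solution satisfies

$$r(t)=\kappa\exp\Big(-\int_0^t\frac{ds}{R(s)}\Big)>0. \tag{8}$$

The ratio $\chi=r/R$ satisfies $\dot\chi=-\chi(1+\dot R)/R\le0$, whence $0<\chi\le1/16$. As $\xi\cdot\dot\xi=-r\chi$, we find

$$|g'f_z|=R\,|\xi_2\cos z-\xi_1\sin z|=R\,r\sqrt{1-\chi^2}\quad\text{a.e.}$$

The right-hand side is continuous and positive, so the solution is regular. This proves (i).

For a safe control a solution does exist. Define $r$ by (8), put $\chi=r/R$, and set

$$\varphi(t)=\int_0^t\frac{\sqrt{1-\chi^2}}{r}\,ds,\qquad \xi=r(\cos\varphi,\sin\varphi),\qquad z=\varphi+\arccos(-\chi).$$

Then $\dot\xi=(\cos z,\sin z)$ and (7) holds. These functions are real analytic, since a safe control is a constant $v$. The cost is $2v_1$, and (ii) follows from Theorem 3.1. ■

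By Lemma 2.1, no other function with values in $[0,1]\cup\{+\infty\}$ can be a section of a value function. By the last claim of (ii), the result is the same if only classical solutions are admitted.

COROLLARY 4.1 *There is a line segment of initial states on which the value function of (6) takes only the values $0$ and $1$ and is not Borel. On this segment it is not the pointwise limit of a sequence of Borel functions. Nor can it be obtained from Borel functions by countably many upper and lower sequential limits.*

*Proof.* Let $A\subset[0,1]$ be Suslin and not Borel. Take $\phi(\sigma)=0$ if $\sigma_1\in A$, and $\phi(\sigma)=1$ otherwise. The operations in the statement preserve Borel measurability. ■

This covers all interpolated grid approximations. It also covers half-relaxed limits and semicontinuous viscosity solutions, which are Borel.

REMARK 4.1 *By (i), we may multiply $f$ by a smooth cut-off function of $y$ without changing the solutions considered. The boundedness and Lipschitz hypotheses H1-H3 of Bonnans, Chartier and Zidani (2003) then hold, as do their bounds on $g''$ and $f_{zz}$. What is lost is the global, uniform invertibility of $g'f_z$ and the uniqueness of the root of the hidden constraint. Along the solutions there are two simple roots modulo $2\pi$.*

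REMARK 4.2 *Uniqueness of the root does not restore measurability. Replace the last two equations of (6) by $\dot w=Q(p)z-1$. The hidden constraint then has at most one root, $z=1/Q(p)$, and $g'f_z\neq0$ at every root. Classical solutions on $[0,\infty[$ exist exactly for the safe controls, so (ii) holds for classical solutions. In this variant $f$ is unbounded in $z$.*

## 5. Singular solutions: finite horizon and consistent initial values

Theorem 4.1 uses an infinite horizon and a null set of initial states. Both restrictions disappear when solutions may cross singular points. We write

$$\omega(\sigma,\theta)=(\sigma,\cos2\pi\theta,\sin2\pi\theta)\in\mathbb R^{d+2}.$$

THEOREM 5.1 *There is a problem (1)-(2), with $f$ and $\ell$ polynomial, $g$ linear and $U$ the unit ball of $\mathbb R^3$, whose state has the form $(\omega,y')$ with $\dot\omega=0$, and which has the following property. There are $T<\infty$, a nonempty open set $\Omega$ of initial values $x'$ of $y'$, and a continuous function $\gamma>0$ on $\Omega$, such that for every lower semianalytic $\phi:[0,1]^d\to[0,1]\cup\{+\infty\}$ there exists $\theta$ for which, for all $\sigma\in[0,1]^d$:*

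(i) *the point $(\omega(\sigma,\theta),0)$ is consistent if and only if $\phi(\sigma)<\infty$;*

(ii) *$V_T(\omega(\sigma,\theta),x')=\gamma(x')\,\phi(\sigma)$ for all $x'\in\Omega$.*

*Both statements remain true if only classical solutions are admitted.*

*Proof.* The idea is to run through the whole time axis of (6) in a bounded interval, and to do so repeatedly.

*Construction.* With $Y=(p,\xi)$ and $e=(\cos z,\sin z)$, write (6) in a time variable $\tau$ as

$$\frac{dY}{d\tau}=F(Y,e,u),\qquad G(Y,e)=0,\qquad Y(0)=Y^0(\omega). \tag{9}$$

Here $F$ and $G=(|e|^2-1,\ R\,\xi\cdot e+|\xi|^2)$ are polynomial, and $Y^0$ is affine. Let $L$ bound $|Y|$ and $|dY/d\tau|$ on all the solutions of Theorem 4.1(i).

The new system has states $\omega$, $s\in\mathbb R$, $b\in\mathbb R^2$ and $\tilde Y$, with $\dot\omega=0$ and $\dot s=1$. Its algebraic variables are the velocities of $b$ and $\tilde Y$, together with $\tilde e\in\mathbb R^2$ and $\nu\in\mathbb R^3$. We impose

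$$b\cdot\dot b=2s^3,\qquad s\,(b_1\dot b_2-b_2\dot b_1)=|b|^2,\qquad b_1=\nu_1^2-\nu_2^2,\qquad \nu_1\nu_2=0. \tag{10}$$

In particular $\nu_1^2=\max(b_1,0)$. Where $b_1>0$ and $s>0$ we also impose, with $Y=\tilde Y/b_1^2$ and $e=\tilde e/b_1^2$,

$$\dot Y=\frac{2b_2}{s\,b_1}F(Y,e,u),\qquad G(Y,e)=0,\qquad |Y-Y^0(\omega)|^2+\frac{\nu_3^2}{b_1^4}=9L^2\frac{b_2^4}{|b|^4}. \tag{11}$$

Expand $\dot Y$ by the quotient rule, and multiply (11) by $\nu_1(s\,b_1|b|^2)^N$ with $N$ large. The resulting equations are polynomial. They are void where $b_1\le0$, and equivalent to (11) where $b_1>0$ and $s>0$.

To obtain the form (1), let $S$ be the sum of the squared residuals of these equations and of (10). Add $q$ states with $\dot w_i=S$, and let $g=w$. Thus $y'=(s,b,\tilde Y,w)$. The running cost is $\ell=2\nu_1^2u_1$. Given $\phi$, we take $\theta$ from Theorem 3.1.

*Properties of every solution.* Let $s(0)\ge0$. For $t>0$, (10) gives $|b|^2=|b(0)|^2+s^4-s(0)^4>0$, and the polar angle of $b$ is $\vartheta=\log s+\text{const}$. Call *passage* a time interval on which $\vartheta$ runs through the whole of $]-\frac\pi2,\frac\pi2[$ modulo $2\pi$. On a passage put $\tau=-2\log\cos\vartheta$. Then

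$$\dot\tau=\frac{2b_2}{s\,b_1},\qquad \frac{b_2^2}{|b|^2}=1-e^{-\tau},$$

and $t\mapsto\tau$ maps each open half of the passage diffeomorphically onto $]0,\infty[$.

By (11), on each half, $Y$ as a function of $\tau$ satisfies the two equations of (9), and $|Y-Y^0|\le3L(1-e^{-\tau})$. It is thus bounded, Lipschitz in $\tau$, and tends to $Y^0$ as $\tau\to0$. So it solves (9) on $[0,\infty[$, and its control is safe. Therefore

$$\phi(\sigma)\le2u_1\quad\text{a.e. on every passage.} \tag{12}$$

*Existence of a classical solution.* Let $\phi(\sigma)<\infty$, and let $(Y,e,v)$ be the optimal solution given by Theorem 4.1. Let $b$ be a $C^1$ solution of the first two equations of (10), on a compact interval, with $|b|/s$ bounded. Set $u\equiv v$, and

$$\tilde Y=b_1^2\,Y(\tau),\qquad \tilde e=b_1^2\,e(\tau),\qquad \nu_3=b_1^2\big(9L^2(1-e^{-\tau})^2-|Y(\tau)-Y^0|^2\big)^{1/2}$$

where $b_1>0$. Let these three functions vanish elsewhere. The square root is real because

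$$|Y(\tau)-Y^0|\le L\min(\tau,2)\le3L(1-e^{-\tau}).$$

Take for $\nu_1,\nu_2$ the square roots of the positive and negative parts of $b_1$. All these functions are continuous. Moreover $|\tilde Y|\le Lb_1^2$, and where $b_1>0$ the derivative of $\tilde Y$ is bounded by $2Lb_1(|\dot b|+|b|/s)$. Hence $\tilde Y$ is $C^1$, with zero derivative where $b_1\le0$. We have obtained a classical solution.

*Proof of* (i). Let $x'=0$. Then $\vartheta\to-\infty$ as $t\downarrow0$, so every solution, however short, contains a passage. By (12), consistency implies $\phi(\sigma)<\infty$. For the converse, use the solution above with $b=t^2(\cos\log t,\sin\log t)$.

*Proof of* (ii). Let $T=e^{2\pi}-1$. Let $\Omega$ be the set of $x'$ with $(s,b)$ in a small neighbourhood of $(1,(-1,0))$, the components $\tilde Y$ and $w$ being arbitrary. Then $b$ is determined by $x'$, and $\vartheta$ increases from about $-\pi$ to about $\pi$ on $[0,T]$. So $\{b_1>0\}$ is a single passage. Put

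$$\gamma(x')=\int_0^T\max(b_1,0)\,e^{-\lambda t}\,dt.$$

By (12), every solution costs at least $\gamma(x')\phi(\sigma)$. Before the passage the velocity of $\tilde Y$ is free. If $\phi(\sigma)<\infty$, we can therefore steer $\tilde Y$ smoothly to rest at $0$ and then follow the solution above. This attains the bound. ■

Take $\phi=0$ on a Suslin set and $\phi=+\infty$ elsewhere. Statement (i) and Lemma 2.1 then give the following characterization.

COROLLARY 5.1 *A subset of $[0,1]^d$ is a section, over this cube, of the set of consistent points of a polynomial system (1) if and only if it is Suslin. One system serves for all such subsets.*

Since $\omega$ is constant, it may also be regarded as a vector of coefficients rather than as a state.

COROLLARY 5.2 *There is a family of finite horizon polynomial problems, with coefficients polynomial in $\sigma\in[0,1]$, and a ball $\Omega_0$ on which all their value functions $V_T^\sigma$ are finite and continuous, with the following property. For any sequence of Borel functions $v_j(\sigma,x')$, there are uncountably many $\sigma$ for which $v_j(\sigma,\cdot)$ does not converge in measure to $V_T^\sigma$ on $\Omega_0$.*

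*Proof.* Take $d=1$, the set $A$ and function $\phi$ from the proof of Corollary 4.1, and a ball $\Omega_0\subset\Omega$. By Fubini's theorem,

$$A'=\Big\{\sigma;\ \lim_{j\to\infty}\int_{\Omega_0}\min(1,|v_j(\sigma,x')|)\,dx'=0\Big\}$$

is Borel. By (ii), $A'$ and $A$ agree at every $\sigma$ where convergence holds. As $A$ is not Borel, their symmetric difference is uncountable. ■

REMARK 5.1 *In Corollary 5.1, continuity of $(z,u)$ cannot be strengthened to Hölder continuity. By Ascoli's theorem, the initial values of solutions with Hölder continuous $(z,u)$ form a countable union of compact sets.*

## 6. Convergence of a Jacobian-free scheme

It remains to consider regular solutions on a finite horizon $T$. Let $V_T^{\rm reg}$ be the infimum in (2) over these solutions, with $z$ and $u$ measurable. We make the following hypothesis.

**H** The functions $f$, $f_z$ and $\ell$ are continuous, bounded, and Lipschitz in $(y,z)$ uniformly in $u\in U$. The function $g'$ is bounded and Lipschitz.

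We assume neither invertibility of $g'f_z$ nor uniqueness of the root of the hidden constraint. Put

$$c^0=c=g'f,\qquad c^h(y,z,u)=\frac{g(y+hf(y,z,u))-g(y)}{h}.$$

Let $J_h$ be the matrix of forward difference quotients of $c^h$ with respect to $z$, with increment $h$. Since $c^h_z=g'(y+hf)f_z$, there is $C_0\ge1$, which we also take as a Lipschitz constant of $c$ and $c_z$ in $(y,z)$, such that

$$|c^h-c|+|c_z^h-c_z|+|J_h-c_z|\le C_0h. \tag{13}$$

Let $h=T/N$, and choose $M_h\to\infty$ with $M_h=o(\log(1/h))$. The scheme is

$$y^{k+1}=y^k+hf(y^k,z^k,u^k),\qquad g(y^{k+1})=g(y^k),\qquad |J_h(y^k,z^k,u^k)^{-1}|\le M_h, \tag{14}$$

with $y^0=x$. The first two conditions form the second scheme of Bonnans, Chartier and Zidani (2003), and the third is the safeguard. None of them uses a derivative. Let $V_{T,h}(x)$ be the infimum of $h\sum_{k<N}e^{-\lambda kh}\ell(y^k,z^k,u^k)$ subject to (14).

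THEOREM 6.1 *Under hypothesis H, $V_{T,h}(x)\to V_T^{\rm reg}(x)$ in $\mathbb R\cup\{+\infty\}$ as $h\to0$, for every $x$.*

*Proof.* We start with a standard contraction argument. Let $M\ge1$, and suppose that $A=c_z(\bar y,\bar z,u)$ satisfies $|A^{-1}|\le M$. Let $h'\in\{0,h\}$, and assume that

$$\varepsilon:=|c(\bar y,\bar z,u)|+|y-\bar y|+h'\le\frac1{8C_0^2M^2}. \tag{15}$$

By (13), the map $z\mapsto z-A^{-1}c^{h'}(y,z,u)$ is a $\frac12$-contraction of the closed ball of centre $\bar z$ and radius $1/(4C_0M)$ into itself. Its fixed point satisfies

$$c^{h'}(y,z,u)=0,\qquad |z-\bar z|\le2C_0M\varepsilon,\qquad |c_z(y,z,u)^{-1}|\le2M. \tag{16}$$

For $h'=0$ it is a Lipschitz function of $y$. Below, $C$ depends only on the data and on $T$.

Take a discrete trajectory satisfying (14), let $\hat y$ be its polygonal interpolant, and let $M=2M_h$. For small $h$, (13) gives $|c|\le C_0h$ and $|c_z^{-1}|\le M$ at $(y^k,z^k,u^k)$. On $[kh,(k+1)h[$ put $u=u^k$, and let $z$ be the root (16) with $h'=0$ and $(\bar y,\bar z)=(y^k,z^k)$. Solve $\dot y=f(y,z,u)$ from $x$. As long as (15) holds,

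$$|\dot y-\dot{\hat y}|\le CM(|y-\hat y|+h),\qquad\text{whence}\qquad |y-\hat y|\le h\,e^{CMT}=h^{1-o(1)}.$$

For small $h$, condition (15) therefore persists up to time $T$. Since $c=0$ along it, $(y,z,u)$ solves (1), and it is regular by (16). Its cost differs from the discrete one by at most $CMh\,e^{CMT}$. Hence $V_T^{\rm reg}(x)\le V_{T,h}(x)+o(1)$.

Conversely, take a regular solution. Along it $c=0$ and $|c_z^{-1}|\le M$ almost everywhere, for some fixed $M\geq1$. Let $\psi(t)=(f,\ell)(y(t),z(t),u(t))$ and $I_k=[kh,(k+1)h]$. Choose $t_k\in I_k$ at which these two relations hold, and such that

$$\int_{I_k}|\psi(t)-\psi(t_k)|\,dt\le\frac1h\int_{I_k}\int_{I_k}|\psi(t)-\psi(t')|\,dt\,dt'.$$

The sum $\rho_h$ of the right-hand sides tends to $0$, by continuity of translations in $L^1$.

Put $u^k=u(t_k)$, and let $z^k$ be the root (16) at $y^k$, with $h'=h$ and $(\bar y,\bar z)=(y(t_k),z(t_k))$. As long as (15) holds, the errors $E_k=|y^k-y(kh)|$ satisfy

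$$E_k\le\rho_h+CMh\sum_{i<k}(E_i+h),\qquad\text{whence}\qquad E_k\le(\rho_h+h)\,e^{CMT}.$$

For small $h$ the construction therefore reaches $k=N$. By (13) and (16), $|J_h^{-1}|\le4M\le M_h$, so (14) holds. The discrete cost converges to that of $(y,z,u)$. This gives $\limsup V_{T,h}(x)\le V_T^{\rm reg}(x)$. ■

By Theorem 4.1 and Remark 4.1, no scheme with Borel output has this property for $T=\infty$ and all data satisfying H.
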